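\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Counting Elliptical Clusters with a Misspecified $t$ Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust criteria for the number of clusters fit a multivariate $t_\nu$ distribution to each cell of a partition, although real clusters are seldom $t_\nu$ distributed. We show that one explicit change protects such a criterion against a nonparametric class of misspecifications. In dimension $r\ge2$ and for $\nu\ge1$, multiply its cluster size term by $\beta_*=\max\{\frac{r+1}{r-1},\frac{r+\nu}{r}\}$. The population criterion then gains nothing by dividing any elliptical cluster whose radial law satisfies a one-dimensional condition. The condition holds for all elliptical log-concave laws and all $t_\kappa$ laws with $\kappa\ge\nu/\beta_*$. This tail threshold is exact, and the weight is optimal for the class when $\nu\le 2r/(r-1)$.

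Given a minimum cluster fraction and a bound on the number of outliers, we obtain an estimator that needs a sample size of order $r^2$. With high probability it does not overestimate the number of such clusters, however they overlap. Under a dimension-free separation it is exact, even if an adversary adds almost as many outliers as the smallest cluster has points. The order $r^2$ is optimal. We also prove that the unweighted criterion of Teklehaymanot, Muma and Zoubir, maximized over partitions with a minimum cluster fraction, is consistent for well-separated, uncontaminated clusters of this class in all sufficiently high dimensions. The results rest on an inequality for spherical means of $t$ densities, proved with Lorentz transformations. They are statistical guarantees, and no efficient algorithm is claimed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel-based} cluster analysis describes each group in a data set by a parametric distribution and selects the number of groups by a likelihood criterion. The parametric family is usually chosen for convenience. When it is wrong, several components may describe one group better than a single component does. The resulting gain in log-likelihood is proportional to the sample size $N$, so a penalty of order $\log N$ cannot offset it.

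Teklehaymanot, Muma and Zoubir \cite{tmz} consider clusters of unknown distribution, observed with heavy tailed noise and outliers. They fit a $t_\nu$ distribution with fixed $\nu$ to each cell of a hard partition and derive a Bayesian criterion, $\mathrm{BIC}_{t_\nu}$. Schroth and Muma \cite{schroth} extend the derivation to other elliptical models. In the experiments of \cite{tmz}, the $t_3$ criterion counts Gaussian clusters correctly at large sample sizes, although its model is wrong for them. The derivation does not explain this. Nor does it say which cluster distributions can be counted, or how small $\nu$ has to be.

Earlier theory leaves these questions open. The mixture BIC is consistent for correctly specified models under regularity conditions \cite{keribin}, whereas the posterior number of components diverges under misspecification \cite{cai}. Criteria based on the classification likelihood \cite{symons,icl} are regarded as more robust. Baudry \cite{baudry} proves that a criterion of this kind finds the optimal order of its population version, which need not be the number of generating clusters. Coretto and Hennig \cite{coretto} show that elliptical mixtures recover well-separated nonparametric clusters when their number is given. Li and Huggins \cite{lihuggins} obtain consistency from a suitable bound on the discrepancy between clusters and model, and Teng \emph{et al.} \cite{teng} from a semiparametric elliptical pseudo-likelihood. As for outliers, $t$ components alone do not prevent breakdown \cite{hennig}. Efficient outlier-robust algorithms exist for a given number of separated Gaussian clusters \cite{bakshi}, and for clusters with finite covariances and separated means \cite{dklp}.

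We prove that the misspecified $t_\nu$ likelihood counts clusters from a nonparametric elliptical class, provided that the term $\sum_mN_m\log N_m$ of $\mathrm{BIC}_{t_\nu}$ is given a weight of at least
\begin{equation}
\beta_*=\max\Big\{\frac{r+1}{r-1},\ \frac{r+\nu}{r}\Big\}.
\label{eq:beta}
\end{equation}
Here $r\ge2$ is the dimension and $\nu\ge1$. The class contains all elliptical log-concave laws and all $t_\kappa$ laws with $\kappa\ge\nu/\beta_*$. Each cluster may have its own radial law, and none of these laws is estimated. In the planar setting of \cite{tmz}, with $r=2$ and $\nu=3$, the weight is $3$, and it is optimal for the class.

Exact enumeration requires a minimum cluster fraction and a separation that does not depend on $r$. Under these conditions our estimator has the optimal sample size in $r$. Given a bound on the number of added outliers, it tolerates nearly as many as any estimator can. Since $\beta_*\to1$ as $r\to\infty$, we also obtain consistency of the unweighted criterion in high dimension. We know of no earlier guarantee of this kind for a misspecified $t$ likelihood.

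The new step is Theorem~\ref{thm:sphere}, which reduces a question about all locations and scatter matrices to a question about one scale parameter. It yields what learning theory calls the central condition \cite{erven}. We also use the representation of $t$ densities by quadratic forms in dimension $r+1$ \cite{kenttyler}, their geodesic log-concavity \cite{auderset,wiesel}, and Sra's metric \cite{sra}. Conformal maps have long been used for the Cauchy family \cite{mccullagh}. Our estimator combines a splitting test, as in X-means \cite{pelleg}, with the idea of reporting the least complexity compatible with the data \cite{donoho}.

Section~\ref{sec:problem} sets out the model. Section~\ref{sec:criterion} presents the criterion and the main inequality, and Section~\ref{sec:estimator} the estimator. Section~\ref{sec:comparison} returns to the criterion of \cite{tmz} and gives lower bounds. Section~\ref{sec:conclusion} concludes, and the appendices contain the longer proofs.

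{\bf Notation:} $|A|$ is the determinant of a matrix, $\|\cdot\|$ the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\#\cI$ the size of a set, with repeated data points counted separately. We write $z_+=\max\{z,0\}$ and $H(p)=\sum_mp_m\log(1/p_m)$. The symbol $\E_\omega$ denotes the average over the unit sphere of $\R^r$.

\section{Problem Formulation}
\label{sec:problem}
Fix $r\ge2$ and $\nu\ge1$, and put $\lambda=(\nu+r)/2$. For $\theta=(\mu,\Psi)$ with $\Psi$ positive definite, the $t_\nu$ density is
\[
f_\theta(x)=C_0|\nu\Psi|^{-1/2}\Big(1+\frac{\delta(x)}{\nu}\Big)^{-\lambda},\qquad
\delta(x)=(x-\mu)^\top\Psi^{-1}(x-\mu),
\]
where $C_0=\Gamma(\lambda)/(\Gamma(\nu/2)\pi^{r/2})$. A distribution $P$ is \emph{elliptical} if it has a density that is a function of $\delta(x)$ for some $(\mu,\Psi)$. We fix the scale of $\Psi$ by the likelihood equation
\begin{equation}
\E_P\,w=1,\qquad w=\frac{\nu+r}{\nu+\delta}.
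\label{eq:scale}
\end{equation}
By monotonicity and continuity, exactly one scale satisfies it, and no moments are needed. Denote the resulting parameter by $\theta_P=(\mu,\Psi)$.

For $\beta\ge1$, let $\cE_\beta$ be the class of elliptical distributions such that
\begin{equation}
\E_P\Big[\big(f_{(\mu,s\Psi)}/f_{(\mu,\Psi)}\big)^{1/\beta}\Big]\le1\qquad\text{for all }s>0.
\label{eq:class}
\end{equation}
This condition involves only the law of $\delta$. By Jensen's inequality, $\cE_\beta$ grows with $\beta$.

\begin{proposition}
\label{prop:class}
\begin{enumerate}
\item[(a)] For $\beta\ge1$, the class $\cE_\beta$ contains every $t_\kappa$ distribution with $\kappa\ge\nu/\beta$ and every uniform distribution on a shell $\{a\le\delta\le a'\}$.
\item[(b)] For $\beta\ge\beta_*$, it contains every elliptical distribution with a log-concave density.
\item[(c)] Every elliptical $P$ with $\E_P(\delta^a+\delta^{-a})<\infty$ for some $a>0$ belongs to $\cE_\beta$ for all sufficiently large $\beta$.
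\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

To measure separation, let $\bar x=(x^\top,1)^\top$. Let $A_\theta$ be the positive definite matrix for which $f_\theta(x)=C_0(\bar x^\top A_\theta\bar x)^{-\lambda}$, and put $c_\theta=|\nu\Psi|^{1/(\nu+r)}$. Define
\begin{equation}
D(\theta,\theta')=\frac12\log\Big|\frac{A_\theta+A_{\theta'}}2\Big|+\frac{\nu-1}2\log\frac{c_\theta+c_{\theta'}}2 .
\label{eq:D}
\end{equation}
This is an affine invariant analogue of the Bhattacharyya distance, and it responds to differences in both location and shape. Appendix~\ref{app:forms} shows that $\sqrt D$ is a metric and that
\begin{equation}
D(\theta,\theta')\ge\tfrac14\log\big(1+\delta(\mu')/\nu\big)-\log2 .
\label{eq:maha}
\end{equation}

The user specifies a weight $\beta$, a minimum cluster fraction $\alpha\in(0,\frac12]$ and an outlier fraction $\varepsilon\in[0,1)$. The task is to estimate $K$ from a data set $\cX$ of $N$ unlabeled points. We use the following assumptions.
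\begin{description}
\item[$(\mathcal{A.}1)$] $\cX$ consists of $K$ clusters $\cX_1,\dots,\cX_K$ and at most $\varepsilon N$ outliers. The cluster $\cX_k$ is an iid sample of size $N_k\ge\alpha N$ from some $P_k\in\cE_\beta$. The outliers are arbitrary and may depend on the clusters.
\item[$(\mathcal{A.}2)$] $N_k\ge(\varepsilon+K\alpha)N$ for every $k$.
\item[$(\mathcal{A.}3)$] $D(\theta_{P_j},\theta_{P_k})\ge16\beta\log(e/\alpha)$ whenever $j\ne k$.
\end{description}
By Eq.~\eqref{eq:maha}, $(\mathcal{A.}3)$ holds when the Mahalanobis distances between the centers exceed a sufficiently large power of $1/\alpha$. The constant $16$ has not been optimized.

\section{Weighted Cluster Enumeration Criterion}
\label{sec:criterion}
A \emph{block} is a subset $\cI\subset\cX$ with $\#\cI\ge\alpha N$. Its score is
\begin{equation}
\boxed{\;S_\beta(\cI)=\Lambda(\cI)-\beta\,\#\cI\,\log\frac{N}{\#\cI},\qquad
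\Lambda(\cI)=\sup_\theta\sum_{x\in\cI}\log f_\theta(x).\;}
\label{eq:score}
\end{equation}
The score of a partition is the sum of the scores of its blocks. For $\beta=1$ it is the data fidelity term of \cite{tmz}, up to the constant $N\log N$. Using a weight $\beta$ is equivalent to raising the $t_\nu$ densities to the fixed power $1/\beta$.

The analysis rests on the following theorem. It says that, in a power mean, any $t_\nu$ density is dominated on all centered spheres at once by a single centered spherical $t_\nu$ density.

\begin{theorem}
\label{thm:sphere}
Let $r\ge2$, $\nu\ge1$ and $\beta\ge\beta_*$. For every $\theta$ there is an $s>0$ such that
\begin{equation}
\boxed{\;\E_\omega\,f_\theta(\rho\omega)^{1/\beta}\le \E_\omega\,f_{(0,sI)}(\rho\omega)^{1/\beta}\qquad\text{for all }\rho>0.\;}
\label{eq:sphere}
\end{equation}
\end{theorem}
\begin{proof}
On each sphere, a Lorentz transformation removes the location parameter. A monotonicity property then selects one $s$ for all radii. The details are in Appendix~\ref{app:sphere}.
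\end{proof}

For elliptical $P$, let $g_\theta=\log(f_\theta/f_{\theta_P})$, which is a bounded function of $x$. The gain from a measurable partition $\cA_1,\dots,\cA_l$ of $\R^r$, with masses $p_m=P(\cA_m)$, is
\[
G=\sum_{m=1}^l\sup_\theta\int_{\cA_m}g_\theta\,dP .
\]

\begin{corollary}
\label{cor:nosplit}
Let $\beta\ge\beta_*$ and $P\in\cE_\beta$. Then
\begin{equation}
\E_P\,e^{g_\theta/\beta}\le1\qquad\text{for every }\theta .
\label{eq:central}
\end{equation}
Consequently $\theta_P$ maximizes $\E_Pg_\theta$, and every partition, with any number of cells, satisfies $G\le\beta H(p)$.
\end{corollary}
\begin{proof}
By affine equivariance we may take $P$ spherical about the origin. Then $f_{\theta_P}$ is constant on centered spheres. Divide Eq.~\eqref{eq:sphere} by $f_{\theta_P}^{1/\beta}$, integrate over the radius, and apply Eq.~\eqref{eq:class}. This gives Eq.~\eqref{eq:central}. For a set $\cA$ of mass $q>0$, Jensen's inequality yields
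\begin{equation}
\int_\cA g_\theta\,dP\le\beta q\log\Big(\frac1q\int_\cA e^{g_\theta/\beta}dP\Big)\le\beta q\log\frac1q .
\label{eq:jensen}
\end{equation}
Taking $q=1$ proves that $\theta_P$ is a maximizer, and summing over the cells proves the bound on $G$.
\end{proof}

\section{Proposed Robust Cluster Enumeration Method}
\label{sec:estimator}
\subsection{Enumeration in the Presence of Outliers}
Outliers can make $\Lambda$ infinite or form a cluster of their own, so we allow some points to be left out. Call a block $\cI$ \emph{stable} if $S_\beta(\cI)<\infty$ and
\[
S_\beta(\cI')+S_\beta(\cI'')\le S_\beta(\cI)
\]
for every partition of $\cI$ into two blocks. Define
\begin{equation}
\boxed{\;\hat K=\min\big\{l:\ \text{some $l$ disjoint stable blocks cover at least $(1-\varepsilon)N$ points}\big\},\;}
\label{eq:Khat}
\end{equation}
with $\min\emptyset=\infty$. The estimator is affine invariant and places no constraint on the scatter matrices.

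\begin{theorem}
\label{thm:main}
Let $r\ge2$, $\nu\ge1$ and $\beta\ge\beta_*$, and assume $(\mathcal{A.}1)$. There is a constant $B$, depending only on $(\alpha,\beta,\nu)$, such that the following statements hold for all choices of the outliers, with probability at least $1-3K\exp(-N/(Br^2))$.
\begin{enumerate}
\item[(a)] $\hat K\le K$.
\item[(b)] If $(\mathcal{A.}2)$ and $(\mathcal{A.}3)$ also hold, then $\hat K=K$. Moreover, the blocks of any family attaining the minimum in Eq.~\eqref{eq:Khat} can be matched with the clusters so that each block contains fewer than $\alpha N$ points of every other cluster.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} shows that every true cluster is stable, and that no stable block contains $\alpha N$ points from each of two separated clusters.
\end{proof}

\begin{remark}
Assumption $(\mathcal{A.}2)$ is necessary up to the term $K\alpha$. If $K\ge2$, an uncontaminated data set with $N_K\le\varepsilon N$ is also a data set with $K-1$ clusters and at most $\varepsilon N$ outliers. No estimator is correct for both descriptions.
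\end{remark}

\subsection{Enumeration by Maximizing the Criterion}
Without outliers, the usual rule of selecting the highest score is also consistent.

\begin{theorem}
\label{thm:global}
Let $r\ge2$, $\nu\ge1$ and $\beta\ge\beta_*$. There are $\Delta_0,c_0>0$, depending only on $(\alpha,\beta,\nu)$, with the following property. Assume $(\mathcal{A.}1)$ with $\varepsilon=0$ and fixed $P_1,\dots,P_K$, and let $D(\theta_{P_j},\theta_{P_k})\ge\Delta_0$ for $j\ne k$. Then, with probability tending to one as $N\to\infty$, every partition of $\cX$ into $l\ne K$ blocks scores at least $c_0N$ below the true partition.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem covers all partitions into blocks. A two-step method that proposes one such partition for each $l$ therefore selects $K$ whenever its proposal for $l=K$ falls short of the true score by less than $c_0N$.

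\section{Comparison with Other Criteria and Lower Bounds}
\label{sec:comparison}
Evaluate the criterion of \cite{tmz} at the maximum likelihood parameters of blocks $\cI_1,\dots,\cI_l$. Its weights $w$ are at most $(\nu+r)/\nu$, so its penalty is logarithmic in $N$. Hence, for fixed $r$,
\[
\mathrm{BIC}_{t_\nu}=\sum_{m=1}^lS_1(\cI_m)+N\log N+\mathcal O(\log N).
\]
The preceding proofs have a margin that does not depend on $r$. In high dimension this margin absorbs the difference $\beta_*-1$.

\begin{corollary}
\label{cor:original}
For every $\alpha$ and $\nu\ge1$ there is an $r_0$ such that, for $r\ge r_0$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:global} hold with $\beta=1$ for clusters in $\cE_{\beta_*}$, under their remaining assumptions. In particular, for $r\ge r_0$, maximizing $\mathrm{BIC}_{t_\nu}$ over partitions into blocks is consistent for uncontaminated, $\Delta_0$-separated clusters of size at least $\alpha N$, each of which is elliptical log-concave or $t_\kappa$ with $\kappa\ge\nu$.
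\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next theorem gives lower bounds for the weight, the tail index and the sample size.

\begin{theorem}
\label{thm:lower}
Let $r\ge2$, $\nu\ge1$ and $\beta\ge1$.
\begin{enumerate}
\item[(a)] If $\beta<(r+1)/(r-1)$, the uniform distribution on a sufficiently thin spherical shell belongs to $\cE_\beta$ and has a partition with $G>\beta H(p)$.
\item[(b)] If $\kappa<\nu/\beta$, the $t_\kappa$ distribution has a two-cell partition with $G>\beta H(p)$. The cell masses can be bounded away from zero independently of $r$.
\end{enumerate}
In both cases, for small enough $\alpha$ and with probability tending to one, a sample from this single cluster has a partition into blocks whose score exceeds that of the undivided sample by a positive multiple of $N$.
\begin{enumerate}
\item[(c)] There is an absolute constant $c>0$ such that, for $\Delta\ge1$, all sufficiently large $r$ and $100\le N\le cr^2/\Delta^2$, every estimator of $K$ errs with probability at least $0.4$, either on one Gaussian cluster or on some pair of Gaussian clusters with sizes at least $N/3$ and $D\ge\Delta$.
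\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. Part (c) is a second moment argument close to the lower bound for robust covariance testing in \cite{dk}.
\end{proof}

\begin{remark}
If $\nu\le2r/(r-1)$, then $\beta_*=(r+1)/(r-1)$, and the weight in Corollary~\ref{cor:nosplit} is optimal. This covers $1\le\nu\le2$ in every dimension $r\ge2$, and $\nu=3$ for $r=2,3$. For every $\beta\ge\beta_*$, a $t_\kappa$ cluster admits no profitable partition if and only if $\kappa\ge\nu/\beta$. For the unweighted criterion, with small $\alpha$ and large $r$, the corresponding condition is $\nu\le\kappa$. This makes precise the requirement in \cite{tmz} that $\nu$ be small.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
With the weight $\beta_*$ on its cluster size term, the $t_\nu$ classification likelihood counts separated clusters from the class $\cE_{\beta_*}$ without estimating their radial laws. The separation does not depend on the dimension, the sample size has the optimal order $r^2$, and the tolerance to added outliers is nearly optimal. In sufficiently high dimension the weight can be dropped.

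Several questions remain open. The constants $B$, $\Delta_0$ and $r_0$ produced by the proofs are large, and we do not decide whether the unweighted criterion is consistent for Gaussian clusters in low dimension. The example in Theorem~\ref{thm:lower}(a) is hollow, so a smaller weight may suffice for unimodal clusters. For $\nu>2r/(r-1)$ our upper and lower bounds on the weight differ. Finally, Eq.~\eqref{eq:Khat} involves a combinatorial search for which we give no efficient algorithm.

\appendices

\section{The $t_\nu$ Family in Terms of Quadratic Forms}
\label{app:forms}
Let $e_0$ be the last coordinate vector of $\R^{r+1}$. For positive definite $A$, put
\[
c(A)=\min_x\bar x^\top A\bar x=\frac1{e_0^\top A^{-1}e_0},\qquad Z(A)=|A|^{1/2}c(A)^{(\nu-1)/2}.
\]
Completing the square shows that
\begin{equation}
f_A(x)=C_0\,Z(A)\,(\bar x^\top A\bar x)^{-\lambda}
\label{eq:fA}
\end{equation}
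is a $t_\nu$ density. Also $c(A_\theta)=c_\theta$ and $Z(A_\theta)=1$.

Let $d(A,A')=\log|(A+A')/2|-\frac12\log|AA'|$. If $e^{h_i}$ are the eigenvalues of $A^{-1}A'$, then $d(A,A')=\sum_i\log\cosh(h_i/2)$. Sra \cite{sra} proved that $\sqrt d$ is a metric on positive definite matrices of any fixed size. Since $Z(A_\theta)=Z(A_{\theta'})=1$,
\begin{equation}
D(\theta,\theta')=\tfrac12d(A_\theta,A_{\theta'})+\tfrac{\nu-1}2d(c_\theta,c_{\theta'}).
\label{eq:Dd}
\end{equation}
Hence $D$ is affine invariant and $\sqrt D$ is a metric. In particular,
\begin{equation}
\max\{D(\theta,\theta'),D(\theta,\theta'')\}\ge\tfrac14D(\theta',\theta'').
\label{eq:triangle}
\end{equation}
Comparing the ratio $\bar x^\top A_{\theta'}\bar x/\bar x^\top A_\theta\bar x$ at $x=\mu$ and at $x=\mu'$ gives $\max h_i-\min h_i\ge\log(1+\delta(\mu')/\nu)$. Together with $\log\cosh z\ge|z|-\log2$, this proves Eq.~\eqref{eq:maha}.

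We call coordinates \emph{standard} for $P$ if $\theta_P=(0,I/\nu)$, so that $A_{\theta_P}=I$. In these coordinates
\begin{equation}
g_\theta=-\lambda\log T,\qquad T=u^\top A_\theta u,\qquad u=\bar x/\|\bar x\|.
\label{eq:T}
\end{equation}
We will use two facts.

\emph{(F1)} If $D(\theta,\theta_P)\le R$, then by Eq.~\eqref{eq:Dd} the log-eigenvalues of $A_\theta$ satisfy $\sum_i\log\cosh(h_i/2)\le2R$. Thus $\sum_ih_i^2$, $\|A_\theta-I\|_F$, $T$ and $1/T$ are bounded in terms of $R$ alone.

\emph{(F2)} Suppose that $\sum_{x\in\cI}g_\theta(x)\le-a<0$ whenever $D(\theta,\theta_P)=R$. Then the same bound holds whenever $D(\theta,\theta_P)>R$.

To prove (F2), let $A=A_\theta$ and $\phi(t)=\sum_{x\in\cI}\log(f_{A^t}(x)/f_I(x))$. For any $v\ne0$, the function $\log(v^\top A^{\pm t}v)$ is convex in $t$. By Eq.~\eqref{eq:fA} and $\nu\ge1$, the function $\phi$ is concave, and $\phi(0)=0$. The path meets $\{D=R\}$ at some $t\in(0,1)$, so $\phi(1)\le\phi(t)/t\le-a$.

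\section{Proof of Theorem~\ref{thm:sphere}}
\label{app:sphere}
The density $f_{(0,sI)}$ is constant on centered spheres. By Jensen's inequality it therefore suffices to treat $\beta=\beta_*$. Put $\xi=\lambda/\beta_*$. Eq.~\eqref{eq:beta} and $\nu\ge1$ give
\begin{equation}
r-1\le2\xi\le r,\qquad \frac{2\xi-r+1}{2\xi}\le\frac{\nu-1}{\nu+r}.
\label{eq:xi}
\end{equation}
Let $Q(x)=1+\delta(x)/\nu$ and $\sigma^2=|\nu\Psi|^{1/r}$, so that $f_\theta=C_0\sigma^{-r}Q^{-\lambda}$.

\emph{Step 1: diagonalization.} Fix $\rho>0$ and put $z=\rho^2/\sigma^2$. Let $M$ be the positive definite matrix with $\bar x^\top M\bar x=Q(\rho x)$. Then $|M|=z^r$. Let $J=\diag(-1,\dots,-1,1)$.

Diagonalizing $M^{-1/2}JM^{-1/2}$, and then ordering and rescaling the columns, gives a matrix $L$ with
\[
L^\top JL=J,\qquad L^\top ML=\diag(a_1,\dots,a_r,a),
\]
where all diagonal entries are positive. Since $|L|=\pm1$,
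\begin{equation}
a\prod_{i=1}^ra_i=z^r .
\label{eq:det}
\end{equation}
The diagonal form shows that
\begin{equation}
a=\min_{v^\top Jv=1}v^\top Mv=\min_{\|x\|<\rho}\frac{Q(x)}{1-\|x\|^2/\rho^2}.
\label{eq:a}
\end{equation}
So $a$ is a nonincreasing function of $\rho$ with values in $[1,Q(0)]$. It is continuous, being the only positive eigenvalue of $JM$.

Write the last row of $L$ as $(b^\top,\ell)$. Since also $LJL^\top=J$, we have $\ell^2-\|b\|^2=1$. Replacing $L$ by $-L$ if necessary, we take $\ell\ge1$. The bound $Q\ge1$ means that $v^\top Mv\ge(e_0^\top v)^2$ for all $v$. Taking $v=Le_0$ gives
\begin{equation}
\ell^2\le a .
\label{eq:ell}
\end{equation}

\emph{Step 2: change of variables on the sphere.} The matrix $L$ preserves the cone $v^\top Jv=0$. Hence the relation
\[
L\begin{pmatrix}\omega'\\1\end{pmatrix}=\chi\begin{pmatrix}\omega\\1\end{pmatrix},\qquad \chi=\ell+b^\top\omega'>0,
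\]
defines a diffeomorphism $\omega'\mapsto\omega$ of the unit sphere. Differentiate this relation and evaluate the form $J$ on both sides. As $\|\omega\|=1$ and $\omega^\top d\omega=0$, we obtain $\|d\omega'\|=\chi\|d\omega\|$. The Jacobian is therefore $\chi^{-(r-1)}$. Moreover, $\chi^2Q(\rho\omega)=\sum_i(a_i+a)\omega_i'^2$. It follows that
\[
\E_\omega\,Q(\rho\omega)^{-\xi}=\E_\omega\Big[(\ell+b^\top\omega)^{2\xi-r+1}\Big(\sum_i(a_i+a)\omega_i^2\Big)^{-\xi}\Big].
\]
The second factor is even in $\omega$, and $0\le2\xi-r+1\le1$. Averaging over $\pm\omega$ and using concavity, we may bound the first factor by $\ell^{2\xi-r+1}$.

The normalization of the angular central Gaussian density \cite{tyler} states that $\E_\omega(\omega^\top V\omega)^{-r/2}=|V|^{-1/2}$ for positive definite $V$. Since $\xi\le r/2$, Jensen's inequality gives
\[
\E_\omega\Big(\sum_i(a_i+a)\omega_i^2\Big)^{-\xi}\le\prod_i(a_i+a)^{-\xi/r}\le\big(a+za^{-1/r}\big)^{-\xi}.
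\]
The last step uses the superadditivity of the geometric mean and Eq.~\eqref{eq:det}. By Eqs.~\eqref{eq:xi} and~\eqref{eq:ell} and $a\ge1$, we have $\ell^{2\xi-r+1}\le a^{\xi(\nu-1)/(\nu+r)}$. With $t=a^{(r+1)/(\nu+r)}$, these bounds combine to
\begin{equation}
\E_\omega\,Q(\rho\omega)^{-\xi}\le\big(t+z\,t^{-\nu/r}\big)^{-\xi}.
\label{eq:onesphere}
\end{equation}

\emph{Step 3: one scale for all radii.} By Step 1, $t=t(z)$ is continuous, nonincreasing, bounded and at least $1$. Hence there is a $z_*>0$ such that
\[
z_*=\frac r\nu\,t_*^{1+\nu/r},\qquad t_*=t(z_*).
\]
For fixed $z$, the function $t\mapsto t+zt^{-\nu/r}$ is convex, and its derivative at $t_*$ is $1-z/z_*$. Therefore
\[
t(z)+z\,t(z)^{-\nu/r}\ge t_*+z\,t_*^{-\nu/r}+\big(t(z)-t_*\big)\Big(1-\frac z{z_*}\Big)\ge t_*+z\,t_*^{-\nu/r}.
\]
The last inequality holds because $t(z)$ is nonincreasing, so the product is nonnegative. Finally, with $\nu s=\sigma^2t_*^{1+\nu/r}$,
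\[
C_0\sigma^{-r}\big(t_*+z\,t_*^{-\nu/r}\big)^{-\lambda}=C_0(\nu s)^{-r/2}\Big(1+\frac{\rho^2}{\nu s}\Big)^{-\lambda}=f_{(0,sI)}(\rho\omega).
\]
Substitution into Eq.~\eqref{eq:onesphere} proves Eq.~\eqref{eq:sphere}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:class}}
\label{app:class}
Use standard coordinates, and put $\eta=1/\beta$ and $y=1/(1+\|x\|^2)$. Eq.~\eqref{eq:scale} reads $\E_Py=\nu/(\nu+r)$, and Eq.~\eqref{eq:class} reads
\begin{equation}
\E_P\big(1+(s-1)y\big)^{-\lambda\eta}\le s^{-\nu\eta/2}.
\label{eq:radial}
\end{equation}
If $y$ has the Beta$(\nu\eta/2,r\eta/2)$ law, then it has the required mean, and Euler's integral shows that Eq.~\eqref{eq:radial} is an equality for every $s$. This law corresponds to the spherical density
\[
p_\eta(x)\propto\|x\|^{-r(1-\eta)}(1+\|x\|^2)^{-\lambda\eta}.
\]

We use the classical two-crossing comparison. Let $p$ and $p'$ be spherical densities with the same mean of $y$, such that $\{p>p'\}$ is an interval of radii. Then $\E_p\phi(y)\le\E_{p'}\phi(y)$ for every continuous convex $\phi$ on $[0,1]$. Indeed, after subtracting the chord of $\phi$ over that interval, we have $\phi\,(p-p')\le0$ almost everywhere. The integrand in Eq.~\eqref{eq:radial} is convex in $y$. So a density $p$ belongs to $\cE_\beta$ if $p/p_\eta$ is unimodal in the radius.

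(a) For a shell, $p/p_\eta$ increases on the shell and vanishes outside it. For $t_\kappa$, write $v=\|x\|^2$ and $p\propto(c+v)^{-(\kappa+r)/2}$. Then $v(1+v)(c+v)\frac{d}{dv}\log(p/p_\eta)$ is a polynomial of degree at most two. Its constant term is $cr(1-\eta)/2\ge0$, and its coefficient of $v^2$ is $(\nu\eta-\kappa)/2\le0$. On $(0,\infty)$ its sign can therefore only change from positive to negative.

(b) It suffices to take $\beta=\beta_*$. Let $p$ be spherical and log-concave. Choose $p'\propto e^{-\vartheta\|x\|}$ with the same mean of $y$. Since $\log(p/p')$ is concave in the radius, the comparison reduces the claim to $p'$.

Under $p'$ we have $\E\|x\|^2=r(r+1)/\vartheta^2$. Jensen's inequality $\E y\ge1/(1+\E\|x\|^2)$ then gives $\vartheta^2\le\nu(r+1)$. Put $a=r(1-\eta)$, so that $a\ge r\nu/(r+\nu)$, and let $\xi=\lambda\eta$ as in Eq.~\eqref{eq:xi}. The radial derivative of $\log(p'/p_\eta)$ is $\psi(\rho)-\vartheta$, where
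\[
\psi(\rho)=\frac a\rho+\frac{2\xi\rho}{1+\rho^2},\qquad
\rho^2\psi'(\rho)=-a+2\xi\,\frac{\rho^2(1-\rho^2)}{(1+\rho^2)^2}\le-a+\frac r8 .
\]
If $a>r/8$, then $\psi$ decreases and the ratio is unimodal. Otherwise $r\ge7\nu$, and hence $a\ge7\nu/8$. For $\rho\le1$ we then have
\[
\psi(\rho)^2\ge(a/\rho+\xi\rho)^2\ge4a\xi\ge\tfrac74\nu(r-1)>\nu(r+1)\ge\vartheta^2 ,
\]
while $\psi$ decreases for $\rho\ge1$. The ratio is again unimodal.

(c) For $s=e^\tau$, the log-likelihood ratio in Eq.~\eqref{eq:class} is $g_\tau=\nu\tau/2-\lambda\log(1-y+e^\tau y)$. It satisfies
\[
|g_\tau|\le\lambda|\tau|,\qquad g_\tau\le-|\tau|/2-\lambda\log\big(y(1-y)\big).
\]
By assumption, $W=\E_P(y(1-y))^{-\lambda\eta_0}$ is finite for some $\eta_0>0$. For $\eta\le\eta_0$ and $|\tau|\ge\tau_0=2\eta_0^{-1}\log W$, Jensen's inequality gives $\E_Pe^{\eta g_\tau}\le e^{-\eta|\tau|/2}W^{\eta/\eta_0}\le1$.

The function $\E_Pg_\tau$ and its derivative vanish at $0$, and its second derivative is continuous and negative. So $\E_Pg_\tau\le-c\tau^2$ on $|\tau|\le\tau_0$ for some $c>0$. On that interval, $\E_Pe^{\eta g_\tau}\le1-c\eta\tau^2+\eta^2\lambda^2\tau^2\le1$ for all small $\eta$. \hfill$\square$

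\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:global} and Corollary~\ref{cor:original}}
\label{app:main}
To treat the three results together, we let the score have weight $\beta\ge1$ and let the clusters lie in $\cE_b$, where $b\ge\beta_*$ and $\beta\le b\le\beta+\frac14$. The constants $\gamma$, $C$ and $c$ below depend only on $(\alpha,\beta,\nu)$.

\subsection{Bounds for One Cluster}
Let $P\in\cE_b$, use standard coordinates, and write $D=D(\theta,\theta_P)$. Define
\begin{equation}
U_\theta(q)=\sup_{P(\cA)=q}\int_\cA g_\theta\,dP=\inf_t\big\{qt+\E_P(g_\theta-t)_+\big\}.
\label{eq:U}
\end{equation}
The two expressions agree because $P$ has no atoms.

\begin{lemma}
\label{lem:pop}
There is a $\gamma\in(0,1]$ such that, for all $\theta$,
\begin{align}
U_\theta(q)&\le q\big(2b\log(e/q)-D\big)&&\text{for }0<q\le1,\label{eq:drift}\\
U_\theta(q)&\le bq\log(1/q)-\gamma&&\text{for }\alpha/2\le q\le1-\alpha/2.\label{eq:margin}
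\end{align}
\end{lemma}
\begin{proof}
Let $A=A_\theta$. The function $c(\cdot)$ is concave, so $Z((I+A)/2)\ge e^D$. Eqs.~\eqref{eq:fA} and~\eqref{eq:T} give
\[
\frac{f_{(I+A)/2}}{f_{\theta_P}}\ge e^D\Big(\frac{1+T}2\Big)^{-\lambda}\ge e^{D+\min\{g_\theta,0\}}.
\]
Apply Eq.~\eqref{eq:central} and Markov's inequality to this $t_\nu$ density, and also to $f_\theta$. We obtain
\[
P(g_\theta>t)\le\min\big\{e^{-(D+\min\{t,0\})/b},\ e^{-t/b}\big\}\le e^{-(D+t)/(2b)}\qquad\text{for }t\ge-D.
\]
Now take $t=2b\log(1/q)-D$ in Eq.~\eqref{eq:U}. Then $\E_P(g_\theta-t)_+\le2bq$, which proves Eq.~\eqref{eq:drift}.

For Eq.~\eqref{eq:margin}, suppose first that $D\ge2b\log(2e/\alpha)$. Then $U_\theta(q)\le0$, while $q\log(1/q)\ge q(1-q)\ge\alpha/4$.

Otherwise (F1) applies. Spherical symmetry and Eq.~\eqref{eq:scale} give $\E_Puu^\top=\diag(1,\dots,1,\nu)/(\nu+r)$. Therefore
\[
-\E_Pg_\theta\le\lambda(\E_PT-1)=\tfrac12\tr(A-I)+\tfrac{\nu-1}2(e_0^\top Ae_0-1).
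\]
Since $Z(A)=1$, we have $\tr(A-I)=\sum_i(e^{h_i}-1-h_i)-(\nu-1)\log c(A)$. Also $|\log c(A)|\le\max_i|h_i|$. By (F1), $\E_Pg_\theta\ge-C$.

Let $P(\cA)=q$. Eq.~\eqref{eq:jensen} gives $\int_\cA g_\theta\,dP\le b$, so $\int_{\cA^c}g_\theta\,dP\ge-C-b$. As $P(\cA^c)\ge\alpha/2$, Jensen's inequality yields $\int_{\cA^c}e^{g_\theta/b}dP\ge c>0$. By Eq.~\eqref{eq:central}, $\int_\cA e^{g_\theta/b}dP\le1-c$. The first inequality in Eq.~\eqref{eq:jensen} now gives $\int_\cA g_\theta\,dP\le bq\log(1/q)-\alpha c/2$.
\end{proof}

\begin{lemma}
\label{lem:emp}
Let $R,\zeta>0$, and let $x_1,\dots,x_n$ be iid from $P$. There is a $B'=B'(R,\zeta,\nu)$ such that, with probability at least $1-3\exp(-n/(B'r^2))$,
\[
\frac1n\sum_{x\in\cI}g_\theta(x)\le U_\theta\Big(\frac{\#\cI}n\Big)+\zeta
\]
for all subsets $\cI$ of the sample and all $\theta$ with $D\le R$.
\end{lemma}
\begin{proof}
In this proof $C_R$ depends only on $R$ and $\nu$. By (F1), $|g_\theta|\le C_Rr$, so we may restrict Eq.~\eqref{eq:U} to $|t|\le C_Rr$. It suffices to show that $V\le\zeta$, where
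\[
V=\sup_{\theta,t}\Big\{\frac1n\sum_i(g_\theta(x_i)-t)_+-\E_P(g_\theta-t)_+\Big\}.
\]
By Eq.~\eqref{eq:T} and (F1), $g_\theta$ is a fixed $C_Rr$-Lipschitz function of $\tr((A_\theta-I)uu^\top)$, and $\|A_\theta-I\|_F\le C_R$. Let $\epsilon_i$ be independent random signs. Symmetrization and two applications of the contraction inequality \cite{blm} give
\[
\E V\le\frac{C_Rr}n\Big(\E\Big\|\sum_i\epsilon_iu_iu_i^\top\Big\|_F+\E\Big|\sum_i\epsilon_i\Big|\Big)\le\frac{2C_Rr}{\sqrt n}.
\]
Changing one point changes $V$ by at most $C_Rr/n$. For large $B'$ and $n\ge B'r^2$, the claim follows from the bounded differences inequality \cite{blm}. For smaller $n$ the probability bound is trivial.
\end{proof}

From now on we take $\zeta=\alpha^2\gamma/4$ and assume that
\begin{equation}
(b-\beta)\log(1/\alpha)\le\alpha\gamma/4 .
\label{eq:close}
\end{equation}
This holds in Theorems~\ref{thm:main} and~\ref{thm:global}, where $b=\beta$. It also holds for $\beta=1$, $b=\beta_*$ and $r\ge r_0(\alpha,\nu)$, because $\gamma$ does not depend on $r$ and $\beta_*\to1$. The arguments below therefore also prove Corollary~\ref{cor:original}. Its last assertion follows because the margin $c_0N$ exceeds any penalty of order $\log N$.

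\subsection{Proof of Theorem~\ref{thm:main}}
Put $L_\alpha=\log(e/\alpha)>1$ and $R=4\beta L_\alpha$. We work on the event that Lemma~\ref{lem:emp} holds for all $K$ clusters. This event has the stated probability and does not involve the outliers. Write $g^k_\theta=\log(f_\theta/f_{\theta_{P_k}})$.

Let $\cI\subset\cX_k$ be a block, so that $\#\cI/N_k\ge\alpha$. If $D(\theta,\theta_{P_k})=R$, then Eq.~\eqref{eq:drift} and $b\le5\beta/4$ give
\begin{equation}
\frac1{\#\cI}\sum_{x\in\cI}g^k_\theta(x)\le2bL_\alpha-R+\frac\zeta\alpha\le-\frac32\beta L_\alpha+\frac12<-\beta L_\alpha .
\label{eq:far}
\end{equation}
By (F2), the same bounds hold whenever $D(\theta,\theta_{P_k})\ge R$. In particular, $\Lambda(\cI)$ is finite, and its supremum can be restricted to $D\le R$.

\emph{True clusters are stable.} Divide $\cX_k$ into two blocks with fractions $q$ and $1-q$, both at least $\alpha$. Bound $\Lambda(\cX_k)$ from below by evaluating at $\theta_{P_k}$. By Lemma~\ref{lem:emp} and Eq.~\eqref{eq:margin}, the change in score is at most
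\[
N_k\big[(b-\beta)H(q,1-q)-2\gamma+2\zeta\big].
\]
This is negative by Eq.~\eqref{eq:close}. The true clusters cover at least $(1-\varepsilon)N$ points, which proves (a).

\emph{Mixed blocks are not stable.} Let $n_0=\lceil\alpha N\rceil$. Suppose that a block $\cI$ of finite score contains sets $\cI_j\subset\cX_j$ and $\cI_k\subset\cX_k$, each of size $n_0$, with $j\ne k$. By $(\mathcal{A.}3)$ and Eq.~\eqref{eq:triangle}, every $\theta$ has $D(\theta,\theta_{P_i})\ge R$ for some $i\in\{j,k\}$. For that $i$, Eq.~\eqref{eq:far} gives
\[
\sum_{x\in\cI}\log f_\theta(x)\le\Lambda(\cI_i)+\Lambda(\cI\setminus\cI_i)-n_0\big(\tfrac32\beta L_\alpha-\tfrac12\big).
\]
Take the supremum over $\theta$. One of the two divisions $\{\cI_i,\cI\setminus\cI_i\}$ then raises the likelihood term by more than $n_0\beta L_\alpha$, and both of its parts are blocks. With $n=\#\cI$, the size penalty rises by
\[
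\beta\Big[n_0\log\frac n{n_0}+(n-n_0)\log\frac n{n-n_0}\Big]\le\beta n_0\log\frac{en}{n_0}\le n_0\beta L_\alpha .
\]
So $\cI$ is not stable. This argument makes no assumption on the other points of $\cI$.

\emph{Counting.} Consider $l\le K$ disjoint stable blocks that cover at least $(1-\varepsilon)N$ points. By $(\mathcal{A.}2)$ they cover at least $K\alpha N$ points of each cluster. Each cluster therefore has at least $n_0$ points in some block, and no block does this for two clusters. Hence $l=K$, and the matching in (b) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:global}}
We first confine the parameters. Let $\mathcal B=\{\theta:D(\theta,\theta_{P_1})\le R_1\}$, where $R_1$ may depend on $P_1,\dots,P_K$. Apply Lemma~\ref{lem:emp} to each cluster with a radius large enough to contain $\mathcal B$. The resulting event has probability tending to one.

Let $C'$ bound all the functions $|\log(f_{\theta_{P_k}}/f_{\theta_{P_1}})|$. For any block $\cI$ and $\theta\in\mathcal B$, Eq.~\eqref{eq:drift} and $q\log(e/q)\le1$ give
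\[
\frac1N\sum_{x\in\cI}g^1_\theta(x)\le2b+\zeta+C'-\alpha\min_kD(\theta,\theta_{P_k}).
\]
For large $R_1$, this is at most $-1$ when $D(\theta,\theta_{P_1})=R_1$. By (F2), the supremum $\Lambda(\cI)$ is attained in the compact set $\mathcal B$.

Now take a partition into blocks $\cI_1,\dots,\cI_l$, with maximizers $\hat\theta_m\in\mathcal B$. Note that $l,K\le1/\alpha$. Put $p_{mk}=\#(\cI_m\cap\cX_k)/N$ and $\pi_k=N_k/N$. Let $H(m|k)$ and $H(k|m)$ be the conditional entropies of the array $(p_{mk})$. Both are at most $\log(1/\alpha)$.

Let $NF$ be the score of this partition minus the score of the true partition. Evaluate the likelihoods of the true clusters at $\theta_{P_k}$, and write $U^k$ for the function in Eq.~\eqref{eq:U} belonging to $P_k$. Lemma~\ref{lem:emp} gives
\begin{equation}
F\le\sum_{m,k}\pi_kU^k_{\hat\theta_m}\Big(\frac{p_{mk}}{\pi_k}\Big)-\beta H(m|k)+\beta H(k|m)+\frac\zeta\alpha .
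\label{eq:F}
\end{equation}
Let $k(m)$ minimize $D(\hat\theta_m,\theta_{P_k})$ over $k$, and put $s=\sum_m\sum_{k\ne k(m)}p_{mk}$. Choose $s_0\in(0,\alpha/2]$ so small that
\[
\beta\big[H(s_0,1-s_0)+s_0\log(1/\alpha)\big]\le\alpha\gamma/4 .
\]

\emph{Case $s\ge s_0$.} By Eq.~\eqref{eq:triangle}, $D(\hat\theta_m,\theta_{P_k})\ge\Delta_0/4$ for $k\ne k(m)$. Eqs.~\eqref{eq:drift} and~\eqref{eq:F} give
\[
F\le(2b+\beta)L_\alpha+1-s_0\Delta_0/4 .
\]
We choose $\Delta_0$ so that this is at most $-1$.

\emph{Case $s<s_0$.} Every cluster equals $k(m)$ for some $m$, since otherwise $s\ge\alpha$. If $l\ne K$, two blocks therefore share the same $k(m)=k$. Both have $p_{mk}\ge\alpha/2$, so their fractions $p_{mk}/\pi_k$ lie in $[\alpha/2,1-\alpha/2]$. Apply Eq.~\eqref{eq:margin} to one of these terms and Eq.~\eqref{eq:jensen} to all other terms. The sum in Eq.~\eqref{eq:F} is then at most $bH(m|k)-\alpha\gamma$. Fano's inequality gives $\beta H(k|m)\le\alpha\gamma/4$. Together with Eq.~\eqref{eq:close}, this yields $F\le-\alpha\gamma/4$.

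The theorem follows with $c_0=\alpha\gamma/4$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
(a) Let $P$ be uniform on $\{1\le\|x\|\le1+h^2\}$. It belongs to $\cE_\beta$ by Proposition~\ref{prop:class}. Partition the shell by the Voronoi cones of a maximal $h$-separated subset of the unit sphere. There are $\mathcal O(h^{-(r-1)})$ cells, so $H(p)\le(r-1)\log(1/h)+\mathcal O(1)$ as $h\to0$.

Each cell lies in a box with $r-1$ sides of length $\mathcal O(h)$ and one side of length $\mathcal O(h^2)$. It therefore lies in an ellipsoid $\{\delta\le1\}$ of volume $\mathcal O(h^{r+1})$. On that ellipsoid, the corresponding density satisfies $\log f_\theta\ge(r+1)\log(1/h)-\mathcal O(1)$. On the other hand, $\sup_sf_{(0,sI)}$ is bounded on $\{\|x\|\ge1\}$. Thus $G\ge(r+1)\log(1/h)-\mathcal O(1)$, which exceeds $\beta H(p)$ for small $h$.

(b) Use the cell $\cA=\{w\le\tau\}$, of mass $q$, and its complement. Keep $\theta_P$ on the complement, and multiply the scatter matrix by $s=1/\tau$ on $\cA$. In the notation of Appendix~\ref{app:class}, $\lambda y=\nu w/2$. On $\cA$ the log-likelihood ratio is therefore
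\[
\tfrac\nu2\log s-\lambda\log\big(1+(s-1)y\big)\ge\tfrac\nu2(\log s-sw)\ge\tfrac\nu2\log\frac1{e\tau}.
\]
Since $H(q,1-q)\le q\log(e/q)$, we have $G>\beta H$ whenever
\begin{equation}
q>e\,(e\tau)^{\nu/(2\beta)} .
\label{eq:tail}
\end{equation}
For $t_\kappa$, the mass $q$ is of order $\tau^{\kappa/2}$ as $\tau\to0$. So Eq.~\eqref{eq:tail} holds for small $\tau$ when $\kappa<\nu/\beta$.

For uniformity in $r$, write $\delta=\chi_r^2/(\sigma^2V)$, where $V\sim\chi^2_\kappa/\kappa$ is independent of $\chi_r^2$. For fixed $\sigma$, the weight $w$ converges in law to $\sigma^2V$ as $r\to\infty$ and is bounded in $L^2$. Since $w$ increases with $\sigma$, Eq.~\eqref{eq:scale} forces $\sigma\to1$. Thus $w$ converges in law to $V$, and $\Pr(V\le\tau)$ is of order $\tau^{\kappa/2}$. A single $\tau$ therefore works for all large $r$, with masses bounded away from zero.

For the sample statement in (a) and (b), note that $P\in\cE_b$ for some $b\ge\beta_*$. Lemma~\ref{lem:emp}, Eq.~\eqref{eq:drift} and (F2) show that $\Lambda(\cX)=\sum_{x\in\cX}\log f_{\theta_P}(x)+o(N)$ in probability. The law of large numbers, applied to the fixed cells and parameters above, then gives the claim.

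(c) Let $j=\lfloor r/2\rfloor$ and $\tau=2\Delta/j$, and let $U$ be Haar distributed on $SO(j)$. Put
\[
\Sigma_\pm=I\pm\sqrt\tau\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},
\]
where the block matrix is padded with a zero row and column if $r$ is odd. The fitted scatter matrices of $\mathcal N(0,\Sigma_\pm)$ are a common multiple of $\Sigma_\pm$. By Eq.~\eqref{eq:Dd}, their separation is $-\frac j2\log(1-\tau)\ge\Delta$.

Let $L_U$ be the likelihood ratio of the equal mixture of these two Gaussians to $\mathcal N(0,I)$. A Gaussian integral gives, with $O=UU'^\top$,
\[
\E_{\mathcal N(0,I)}[L_UL_{U'}]=\tfrac12\big(|I-\tau O|^{-1}+|I+\tau O|^{-1}\big)
=\exp\Big(\sum_{i\text{ even}}\frac{\tau^i\tr O^i}i\Big)\cosh\Big(\sum_{i\text{ odd}}\frac{\tau^i\tr O^i}i\Big),
\]
where the sums run over $i\ge1$. We have $|\tr O^i|\le j$, $j\tau^2\to0$ and $\cosh z\le e^{z^2/2}$. For large $r$, the expression is therefore at most
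\[
\exp\big(\tau^2\big[(\tr O)^2+|\tr O^2|+1\big]\big).
\]
For independent $U$ and $U'$, the matrix $O$ is Haar distributed. A $1$-Lipschitz function on $SO(j)$ deviates from its mean by more than $t$ with probability at most $2e^{-c'jt^2}$, where $c'>0$ is absolute \cite{meckes}. The functions $\tr O$ and $\tr O^2$ are $2\sqrt j$-Lipschitz, with means $0$ and $1$. They are thus sub-Gaussian with absolute constants.

It follows that $\E_{U,U'}(\E[L_UL_{U'}])^N\le1.01$ when $N\tau^2$ is below a small absolute constant. The law of $N$ points from the random mixture is then within total variation distance $0.05$ of $\mathcal N(0,I)^{\otimes N}$. For $N\ge100$, both cluster sizes are at least $N/3$ with probability at least $0.99$. The two error probabilities therefore sum to at least $0.94$, which proves the claim. \hfill$\square$

\end{document}
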